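\documentclass[11pt,a4paper]{article}
\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal transformations for multivariate kernel estimation of tail densities}
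\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Heavy tailed data are often transformed before kernel smoothing, so that one bandwidth can serve the whole sample. Existing multivariate bias and variance expansions concern marginal transformations and a fixed estimation point. We give finite sample expansions for general transformations, uniform in the estimation point, and determine the best tail performance of which the method is capable. For twice differentiable densities with power law tails, the logarithm with its usual bandwidth loses relative consistency once the density of the log data falls to $n^{-4/(d+4)}$. We construct a data-based transformation which turns the sample space inside out about one point. With a single bandwidth it attains the minimax rate for a sample of size $n/\log n$, at every point of the tail down to density level $n^{-1}\log n$. For $d\ge2$ no non-random transformation improves on this logarithmic factor. Marginal transformations lose a power of $n$. So does every transformation of the entire sample space when accuracy is required in all directions, and in this case we find the exact rate.
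\end{abstract}

\section{Introduction}

Floods, heat waves and large insurance losses are described by the part of a distribution where observations are scarcest. Let $\bX$ be a random vector on $(0,\infty)^d$ with density $f_{\bX}$. Its extremes above a threshold $\bu$ have the tail density $f_{\bX}(\bx)/\bar F_{\bX}(\bu)$, $\bx>\bu$, where $\bar F_{\bX}(\bu)=P(\bX>\bu)$. The denominator is small, and analysts raise $\bu$ as the sample size $n$ grows. An estimator of $f_{\bX}$ therefore needs a small \emph{relative} error at points which move into the tail with $n$.

Transformation kernel estimators are a standard tool for this task. For univariate data, the choice of transformation is studied by \citet[Chapter~9]{dg1985}, \citet{wmr1991} and \citet{rc1994}. Pointwise expansions are given by \citet{cf2015} for the logarithm, and by \citet{gw2018} for a general transformation and for local likelihood variants. \citet{moriyama2026} examines the logarithm when estimating the density of a sample maximum.

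For multivariate data, \citet[Theorem~1]{bdps2016} state the asymptotic bias and variance under the logarithm at a fixed point, and deduce a mean squared error of order $n^{-4/(d+4)}$ for the tail density. They leave open the treatment of general transformations, and suggest adapting the transformation to the observed tails. Other marginal transformations are analysed by \citet{bn2012} and \citet{gcp2017}. Outside this framework, low density regions can be handled by varying the bandwidth \citep[e.g.][]{ts1992,pr2016}. We know of no earlier result on whether a multivariate transformation can take the place of a variable bandwidth throughout the tail.

This article answers that question for smooth densities with power law tails. We extend the theorem of \citet{bdps2016} to general transformations, finite samples and moving estimation points, and correct its bias formula for $d\ge2$. We then construct a transformation for which one bandwidth is optimal throughout the tail, up to a factor $\log n$ in the sample size, and prove that this factor is exact for $d\ge2$. The transformation is not marginal and is singular at one point. Further lower bounds explain why more conventional choices do worse by a power of $n$. These bounds place no restriction on the size of the derivatives of the transformation.

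Section~\ref{sec:main} contains the results, Section~\ref{sec:example} illustrates them for multivariate Pareto data, and Section~\ref{sec:disc} discusses their scope. The regularity conditions and all proofs are in the Appendix.

\section{Transformation estimators for moderate extremes}
\label{sec:main}

\subsection{Estimation with a general transformation}

Let $\bX_1,\dots,\bX_n$ be a random sample from $f_{\bX}$. Write $\by=\log\bx$ and $\bY_i=\log\bX_i$ element-wise, so that $f_{\bY}(\by)=\pi(\bx)f_{\bX}(\bx)$ with $\pi(\bx)=x_1\cdots x_d$. Any transformation of $\bx$ can be written as a function of $\by$. By a \emph{transformation} we mean an injective $C^1$ map $\bt$ from an open set $U\subset\R^d$ into $\R^d$ with $J=|\det\D\bt|>0$. For $\by\in U$ the estimator is
\begin{equation}
\label{eq:est}
\hat f_{\bX}(\bx)=\frac{\hat f_{\bY}(\by)}{\pi(\bx)},\qquad
\hat f_{\bY}(\by)=\frac{J(\by)}{n}\sum_{i:\,\bY_i\in U}K_{\bH}\{\bt(\by)-\bt(\bY_i)\},
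\end{equation}
where $\bH$ is symmetric positive definite and $K_{\bH}(\ba)=|\bH|^{-1/2}K(\bH^{-1/2}\ba)$. The logarithm estimator of \citet{bdps2016} is the case $\bt(\by)=\by$. Relative errors are the same on the $\bx$ and $\by$ scales.

Fix an integer smoothness $s\ge2$, the classical case being $s=2$, and put
\[
\gamma=1/(2s+d),\qquad \jb{\by}=(1+|\by|^2)^{1/2}.
\]
Let $R(K)=\int K^2$ and $m_\alpha(K)=\int\ba^\alpha K(\ba)\,d\ba$ for a multi-index $\alpha$. The kernel has \emph{order $s$} if $m_\alpha(K)=0$ for $1\le|\alpha|<s$.

Performance is assessed near a reference density $f_0=e^{-V}$ for $\bY$, with distribution $P_0$. Condition (A1) asks that $V$ have bounded derivatives and grow linearly along rays, which corresponds to power law behaviour of $f_{\bX}$. Let $\mathcal N$ be the set of densities $f_0(1+b)$ with $b\in C^s$ and $|\D^\alpha b|\le1/2$ for $0\le|\alpha|\le s$. The risk at $\by$ is
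\[
\cR(\by)=\sup_{f_{\bY}\in\mathcal N}\mathbb E\Big\{\frac{\hat f_{\bX}(\bx)}{f_{\bX}(\bx)}-1\Big\}^2 .
\]
A non-random pair $(\bt,\bH)$ may depend on $n$ and $f_0$ in any way. It may thus be tailored to the tails, but not to the unknown perturbation $b$. When $nf_0(\by)$ is large, the minimax risk at $\by$ over all estimators has order
\begin{equation}
\label{eq:minimax}
\{nf_0(\by)\}^{-2s\gamma}.
\end{equation}
This standard fact is verified after Lemma~\ref{lem:window}.

\subsection{Estimator performance throughout the tail}

The matrix $\bE=(\D\bt)^{-1}\bH^{1/2}$ describes the smoothing window on the $\by$ scale. Its columns define commuting differential operators $\mathcal E_j=\sum_iE_{ij}\,\partial/\partial y_i$. Condition (A3) at scale $\eta$ says, in essence, that this window has width at most $\eta$ and changes shape slowly.

\begin{theorem}
\label{thm:bv}
Assume (A2), and (A3) at $\by=\log\bx$ with scale $\eta\le1/2$. Put $F=f_{\bY}/J$. For every $n$,
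\begin{align*}
\Bias\{\hat f_{\bX}(\bx)\}&=f_{\bX}(\bx)\bigg[\sum_{1\le|\alpha|<s}\frac{(-1)^{|\alpha|}m_\alpha(K)}{\alpha!}\,\frac{\mathcal E^\alpha F(\by)}{F(\by)}+O(\eta^s)\bigg],\\
\Var\{\hat f_{\bX}(\bx)\}&=n^{-1}|\bH|^{-1/2}R(K)J(\by)\pi(\bx)^{-1}f_{\bX}(\bx)\{1+O(\eta)\}.
\end{align*}
The implied constants depend only on $d$, $s$, $K$ and the bound $L_1$ in (A3).
\end{theorem}

For a kernel of order $s$ the sum vanishes, and so
\begin{equation}
\label{eq:mse}
\mathbb E\Big\{\frac{\hat f_{\bX}(\bx)}{f_{\bX}(\bx)}-1\Big\}^2\le C\Big\{\eta^{2s}+\frac{J(\by)}{n|\bH|^{1/2}f_{\bY}(\by)}\Big\}.
\end{equation}

Consider the logarithm estimator with a symmetric kernel whose second moment matrix is $m_2(K)\bI$. Taking $s=3$, the leading bias term is $\tfrac12m_2(K)\pi(\bx)^{-1}\tr\{\bH\D^2f_{\bY}(\by)\}$. Since $\partial/\partial y_j=x_j\,\partial/\partial x_j$, this equals
\[
\tfrac12m_2(K)\big[f_{\bX}\mathbf 1^\top\bH\mathbf 1+2\,\mathbf 1^\top\bH\Delta\D f_{\bX}+\tr\{\bH\Delta\Diag(\D f_{\bX})\}+\tr(\bH\Delta\,\D^2f_{\bX}\,\Delta)\big],
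\]
where $\Delta=\Diag(\bx)$ and $\mathbf 1$ is the vector of ones. For $d\ge2$ the first two terms differ from those in the arXiv version of \citet{bdps2016}. There the gradient of $\exp(y_1+\dots+y_d)$ is taken to be $(e^{y_1},\dots,e^{y_d})^\top$, whereas it is $\exp(y_1+\dots+y_d)\mathbf 1$. In particular, the bias does not diverge at the origin when $f_{\bX}$ and its derivatives are bounded.

The real weakness of the logarithm is its variance. With the usual choice $\bH\asymp n^{-2/(d+4)}\bI$, Theorem~\ref{thm:bv} shows that the relative variance has exact order $n^{-4/(d+4)}/f_{\bY}(\by)$. It is of order one where a unit cube still contains about $n^{d/(d+4)}$ observations.

\subsection{Optimal transformation for the tail}

Given a positive weight function $w$, define on $U=\R^d\setminus\{\boldsymbol 0\}$ the \emph{inverting transformation}
\begin{equation}
\label{eq:inv}
\bt(\by)=\by\int_1^\infty w(\tau\by)\,d\tau .
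\end{equation}
It preserves directions and reverses the order of the points on each ray, so the most extreme observations are placed nearest to the centre. The ideal weight is
\[
w_0(\by)=\jb{\by}\{f_0(\by)/\jb{\by}\}^{\gamma}.
\]
Only its order of magnitude matters, and this can be estimated from counts. Take an independent pilot sample of size $n$, obtained in practice by halving the data. For $\bk\in\mathbb Z^d$ let $N_{\bk}$ be the number of pilot values of $\bY$ in $\bk+[0,1)^d$. Fix a smooth, compactly supported $\psi\ge0$ which is positive on $[0,1]^d$, and set
\[
\hat w(\by)=e^{-|\by|^2}+\sum_{|\bk|\le n}1\{N_{\bk}\ge(4d+4)\log n\}\,\jb{\bk}\Big(\frac{N_{\bk}}{n\jb{\bk}}\Big)^{\gamma}\psi(\by-\bk).
\]
This uses no knowledge of the tail indices or of the dependence structure.

\begin{theorem}
\label{thm:inv}
Assume (A1) and (A2), with $K$ of order $s$. Let $n\ge2$ and $\bH=n^{-2\gamma}\bI$, and let $\bt$ be given by \eqref{eq:inv} with $w=w_0$ or $w=\hat w$. Then
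\[
\cR(\by)\le C\Big\{\frac{\jb{\by}}{nf_0(\by)}\Big\}^{2s\gamma}\le C'\Big\{\frac{\log n}{nf_0(\by)}\Big\}^{2s\gamma}
\]
for every $\by$ with $|\by|\ge2$ and $nf_0(\by)\ge C\log n$.
\end{theorem}

A change of the units of $\bX$ translates $\by$ and preserves (A1), with a different constant. We may therefore place the lowest threshold of interest at the corner of $\mathcal T=(2,\infty)^d$, so that the excluded ball lies outside the tail region.

The bound carries over to tail densities at moving thresholds. If $\bx>\bu$ then $\bar F_{\bX}(\bu)\ge P(\bY\in\by+[0,1]^d)\ge cf_0(\by)$. The empirical exceedance proportion thus has relative variance at most $C/\{nf_0(\by)\}$. Dividing $\hat f_{\bX}$ by it gives a tail density estimator with relative error $O_p([\jb{\by}/\{nf_0(\by)\}]^{s\gamma})$, along any sequences $\bu<\bx$ with $\by\in\mathcal T$ and $nf_0(\by)/\log n\to\infty$.

Theorem~\ref{thm:inv} matches \eqref{eq:minimax} with $n$ replaced by $n/\log n$. In the multivariate case this loss belongs to the method itself.

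\begin{theorem}
\label{thm:log}
Assume (A1) and (A2), let $d\ge2$, and let $n$ be sufficiently large. Suppose that a non-random transformation with $U\supset\mathcal T$ and a non-random $\bH$ satisfy
\[
\cR(\by)\le\Big\{\frac{\kappa}{nf_0(\by)}\Big\}^{2s\gamma}\quad\text{for all }\by\in\mathcal T\text{ with }f_0(\by)\ge n^{-1/2}.
\]
Then $\kappa\ge c\log n$.
\end{theorem}

\subsection{Transformations of the entire sample space}

The transformations considered by \citet{bdps2016} have $U=\R^d$ and are \emph{marginal}, meaning that $\bt(\by)=(t_1(y_1),\dots,t_d(y_d))^\top$. To measure the cost of these restrictions, let
\[
p(v)=P_0\{V(\bY)\ge v\},\qquad \cR^*(v)=\sup\{\cR(\by):V(\by)\le v\}.
\]
Thus $\cR^*(v)$ is the largest risk on the highest density region of probability $1-p(v)$. Choose any level $v_0$, larger than a constant $v_1$ and possibly depending on $n$, at which the minimax rate is required. Put
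\[
\rho_0=(e^{v_0}/n)^{2s\gamma},\qquad \rho(v)=\rho_0\{p(v_0)/p(v)\}^{2s/(2s+1)}\quad(v\ge v_0).
\]

\begin{theorem}
\label{thm:global}
Assume (A1) and (A2), and consider non-random $\bt$ and $\bH$ with $U=\R^d$. Fix $B>0$, on which the constants in (i) and (iii) may depend.
\begin{enumerate}[label=(\roman*)]
\item If $\cR^*(v_0)\le B\rho_0$, then $\cR^*(v)\ge c\min\{1,\rho(v)\}$ for every $v\ge v_0$.
\item Let $K$ have order $s$, let $\bH=\rho_0^{1/s}\bI$, and let
\[
\bt(\by)=\by\int_0^1\big\{1+e^{\Lambda(\tau\by)}\big\}^{-1/(2s+1)}d\tau,\qquad
\Lambda(\by)=V(\by)-v_0-(d-1)\log\jb{\by/v_0}.
\]
Then $\cR^*(v)\le C\rho(v)$ for every $v\ge v_0$ with $\rho(v)\le c$.
\item Let $\bt$ be marginal and $n$ sufficiently large, and suppose that $\cR\le Bn^{-2s\gamma}$ on a translate $Q$ of $[0,1]^d$. There is a coordinate direction such that every translate $Q'$ of $Q$ in that direction satisfies
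\[
\sup_{Q'}\cR\ge c\min\big\{1,\ n^{-2s\gamma}P_0(Q')^{-2s/(2s+1)}\big\}.
\]
\end{enumerate}
\end{theorem}

For $d=1$, part (ii) with $v_0$ fixed attains \eqref{eq:minimax} wherever $nf_0$ is large, with no logarithmic loss. For $d\ge2$ the exponent $2s/(2s+1)$ exceeds $2s\gamma$, and the loss is a power of $n$. Part (iii) shows that marginal transformations suffer this loss even within a single orthant.

The reason is geometric. Accuracy in the centre forces the centre to have a large image. Every surface which encloses the centre then has an image of large area, and so is divided among many smoothing windows. Such windows can widen across the surface, but hardly along it. The inverting transformation escapes because the image of an enclosing surface no longer encloses the image of the centre.

\section{Illustration for multivariate Pareto data}
\label{sec:example}

Let $f_{\bX}(\bx)\propto(1+x_1+\dots+x_d)^{-\nu-d}$ with $\nu>0$. Up to an additive constant,
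\[
V(\by)=(\nu+d)\log(1+e^{y_1}+\dots+e^{y_d})-y_1-\dots-y_d .
\]
This function is convex with bounded derivatives, so (A1) holds for every $s$. For $s=2$, and bandwidths which give the rate $n^{-4/(d+4)}$ at fixed points, the results compare as follows. The middle row refers to $\cR^*(v)$, with $p=p(v)$.

\begin{center}
\begin{tabular}{lll}
Transformation & Relative MSE & Consistent while\\
\hline
Logarithm & $\asymp n^{-4/(d+4)}f_0^{-1}$ & $f_0\gg n^{-4/(d+4)}$\\
Best on the entire space & $\asymp n^{-4/(d+4)}p^{-4/5}$ & $p\gg n^{-5/(d+4)}$\\
Inverting & $\lesssim\{\jb{\by}/(nf_0)\}^{4/(d+4)}$ & $f_0\gg n^{-1}\log n$\\
\hline
\end{tabular}
\end{center}

For $d=2$ and $\bx=(r,r)^\top$ with $r$ large, we have $f_0\asymp r^{-\nu}$. The logarithm estimator is mean square consistent in relative terms only for $r^\nu\ll n^{2/3}$. The inverting estimator remains so for $r^\nu\ll n/\log n$, while the largest observations occur at $r^\nu\asymp n$.

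\section{Discussion}
\label{sec:disc}

A transformation can replace a variable bandwidth at no cost in rate for univariate data, and at the cost of exactly a factor $\log n$ in sample size for multivariate data. The transformation which achieves this can be estimated from coarse counts.

The results have three limitations. First, the kernel is compactly supported, which excludes the Gaussian. Second, the lower bounds concern non-random $\bt$ and $\bH$, as does the theorem of \citet{bdps2016}. They allow complete knowledge of $f_0$, but do not cover transformations which themselves contain a fine estimate of the density, such as those of \citet{rc1994}. Nor do they apply to a bandwidth chosen separately at each point, which attains \eqref{eq:minimax}. Third, the smoothness $s$ is treated as known, and nothing is claimed beyond the range of the data.

The lower bounds borrow from quasiconformal geometry. Informally, a transformation with no loss would have bounded distortion and a Jacobian comparable to $f_0^{d\gamma}$. Deciding which weights arise in this way is the Jacobian problem of \citet{ds1990}, for which isoperimetric and length--volume arguments are classical tools \citep[see also][]{vaisala1971}. Here no distortion bound is available, and Lemma~\ref{lem:window} extracts a substitute from the risk alone.

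\section*{Appendix -- Proofs}

We use the following conditions, where $B(\by,r)$ denotes a closed Euclidean ball.
\begin{enumerate}[label=(A\arabic*)]
\item $f_0=e^{-V}$ is a density on $\R^d$ with $V\in C^s$. For some $L\ge1$ and all $\by$, we have $|\D^\alpha V(\by)|\le L$ for $1\le|\alpha|\le s$, and $\by^\top\D V(\by)\ge|\by|/L-L$.
\item $K$ is bounded, vanishes outside $B(\boldsymbol 0,1)$, and integrates to one.
\item (At $\by$ with scale $\eta$.) $B(\by,1)\subset U$. On this ball $\bt$, $\log J$ and $\log f_{\bY}$ are $C^s$, and the partial derivatives of $\log J$ and $\log f_{\bY}$ of orders $1,\dots,s$ are bounded by $L_1$. On the same ball, $\bE$ and its partial derivatives up to order $s-1$ have operator norm at most $\eta$.
\end{enumerate}
If $V$ is convex, the growth condition in (A1) holds for some $L$, because $\by^\top\D V(\by)\ge V(\by)-V(\boldsymbol 0)$ and a log-concave density decays exponentially.

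Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,s,L,K$ and $\psi$. Under (A1), $V$ is Lipschitz, $f_0$ is bounded, and $f_0$ varies by a bounded factor on unit balls. For unit vectors $\theta$ and $r\ge2L^2$ we have $\partial_rV(r\theta)\asymp1$. Since $f_0$ integrates to one, $|V(\boldsymbol 0)|\le C$. Hence there is a constant $v_1$ such that, for $v\ge v_1$, each ray from the origin meets $\{V=v\}$ exactly once, at a distance $\asymp v$. Polar coordinates then give
\begin{equation}
\label{eq:geom}
\vol\{V<v\}\asymp v^d,\qquad\vol\{v\le V\le v+1\}\asymp v^{d-1},\qquad p(v)\asymp v^{d-1}e^{-v}.
\end{equation}

Replacing $\bt$ by $\bH^{-1/2}\bt$ and $\bH$ by $\bI$ leaves \eqref{eq:est} unchanged. We make this replacement in the two lemmas, in the proof of Theorem~\ref{thm:bv}, and in all the lower bounds.

\begin{lemma}
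\label{lem:window}
Assume (A1) and (A2), and let $\bt$ be non-random. There are constants $c_1,C_0$ with the following property. Suppose that $\cR(\by)\le\rho\le c_1$ with $\rho>0$, and put
\[
\ell=C_0\rho^{1/(2s)},\qquad W(\by)=\{\bz\in U:|\bz-\by|\le\ell,\ |\bt(\bz)-\bt(\by)|\le1\}.
\]
Then $\ell\le1/3$, and
\[
J(\by)\ge\frac{c}{\vol W(\by)}\gtrsim\ell^{-d},\qquad P_0\{W(\by)\}\ge\frac1{8n\rho}.
\]
\end{lemma}

We call $W(\by)$ the \emph{window} of $\by$.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $k(\bz)=J(\by)K\{\bt(\by)-\bt(\bz)\}$ on $U$, and $k=0$ elsewhere. The bias of $\hat f_{\bY}(\by)$ is the linear functional $\mathcal B(f)=\int kf-f(\by)$.

Fix a smooth $\phi$ supported in the unit ball with $0\le\phi\le1=\phi(\boldsymbol 0)$, and let $\phi_\ell(\bz)=\phi\{(\bz-\by)/\ell\}$. For a small constant $c_0$, any $\ell\le1$ and $a=c_0\ell^s$, the density
\[
f_1=\Big(1-a\int\phi_\ell f_0\Big)f_0+a\phi_\ell f_0
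\]
belongs to $\mathcal N$. Choose $C_0$ so that $a=5\rho^{1/2}$. Then choose $c_1\le1$ so that $\ell\le1/3$ and every ball of radius $\ell$ has $P_0$-probability at most $1/32$.

The risk bound gives $|\mathcal B(f_0)|\le\rho^{1/2}f_0(\by)$ and $|\mathcal B(f_1)|\le\tfrac32\rho^{1/2}f_0(\by)$. By linearity $|\mathcal B(\phi_\ell f_0)|\le f_0(\by)/2$, and therefore
\begin{equation}
\label{eq:half}
\int_{W(\by)}|k|f_0\ge f_0(\by)/2 .
\end{equation}
On $W(\by)$ we have $|k|\lesssim J(\by)$ and $f_0\asymp f_0(\by)$, which proves the bounds on $J$.

Under $f_0$ we also have $\int k^2f_0=n\Var\hat f_{\bY}(\by)+\{\mathbb E\hat f_{\bY}(\by)\}^2\le(n\rho+4)f_0(\by)^2$. The Cauchy--Schwarz inequality in \eqref{eq:half} gives $P_0\{W(\by)\}\ge1/(4n\rho+16)$. The left side is at most $1/32$, so $n\rho\ge4$ and the last bound follows.
\end{proof}

To verify \eqref{eq:minimax}, use the same $f_1$ with $\ell=\{nf_0(\by)\}^{-\gamma}$. Then $\int(f_1-f_0)^2/f_0\lesssim1/n$ and $f_1(\by)/f_0(\by)-1\asymp\ell^s$. The two-point method \citep[Chapter~2]{tsybakov2009} gives the lower bound $c\ell^{2s}$. The upper bound is \eqref{eq:mse} with $\bt(\by)=\by$ and $\bH=\ell^2\bI$.

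\begin{lemma}
\label{lem:iso}
Let $\bt$ be a transformation with $U=\R^d$, and let $D$ be non-empty, bounded and open. Then $\bt(\partial D)$ contains at least $c\{\vol\bt(D)\}^{(d-1)/d}$ points at mutual distances greater than $2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
For $d=1$ one point suffices. For $d\ge2$, the set $\bt(D)$ is bounded and open, and its boundary lies in $\bt(\partial D)$. The inequality of \citet{lw1949} bounds $\{\vol\bt(D)\}^{d-1}$ by the product of the areas of the $d$ projections of $\bt(D)$ onto the coordinate hyperplanes. One projection therefore has area at least $\{\vol\bt(D)\}^{(d-1)/d}$. Every line meeting $\bt(D)$ meets its boundary, so the same holds for $\bt(\partial D)$. Take a maximal subset of $\bt(\partial D)$ with mutual distances greater than $2$. The balls of radius $2$ about its points cover $\bt(\partial D)$, and projecting them proves the claim.
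\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
For $|\ba|\le1$, solve $\bz'(\tau)=\bE\{\bz(\tau)\}\ba$ with $\bz(0)=\by$. For $\tau\le1$ the solution stays in $B(\by,\eta)$ and satisfies $\bt\{\bz(\tau)\}=\bt(\by)+\tau\ba$. By injectivity, $\bt^{-1}$ is defined on $B\{\bt(\by),1\}$ and maps it into $B(\by,\eta)$.

On $B\{\bt(\by),1\}$ the transformed data have density $q=F\circ\bt^{-1}$, and $\D^\alpha q=(\mathcal E^\alpha F)\circ\bt^{-1}$. Each term of $\mathcal E^\alpha F$ is a derivative of $F$ multiplied by $|\alpha|$ entries of $\bE$ or of its derivatives of order less than $|\alpha|$. So (A3) gives $|\D^\alpha q|\le C\eta^{|\alpha|}F(\by)$ on this ball, for $|\alpha|\le s$.

The ratio $\hat f_{\bX}(\bx)/f_{\bX}(\bx)$ is the average of $n$ independent copies of a variable $Z$ with
\[
\mathbb EZ^j=F(\by)^{-j}\int K(\ba)^jq\{\bt(\by)-\ba\}\,d\ba,\qquad j=1,2.
\]
Taylor's formula with $j=1$ gives the bias. With $j=2$ it gives $\mathbb EZ^2=R(K)F(\by)^{-1}\{1+O(\eta)\}$. Finally, $f_{\bY}(\by)\le C$ because $f_{\bY}$ is a density which varies by a bounded factor on $B(\by,1)$. Hence $F(\by)=f_{\bY}(\by)|\det\bE(\by)|\le C\eta^d$. The term $(\mathbb EZ)^2=O(1)$ is thus absorbed in the remainder of $\mathbb EZ^2$, which gives the variance.
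\end{proof}

Both of our constructions have the form $\bt(\by)=g(\by)\by$, where $g(\by)=\int_Iw(\tau\by)\,d\tau$ with $w>0$, and $I=(0,1)$ or $I=(1,\infty)$. Then $|\bt(r\theta)|$ equals $\int_0^rw(r'\theta)\,dr'$ or $\int_r^\infty w(r'\theta)\,dr'$. It follows that $\bt$ is injective and that $g+\by^\top\D g=\pm w$, with the upper sign for $I=(0,1)$. From $\D\bt=g\bI+\by\,\D g^\top$ we obtain
\begin{equation}
\label{eq:radial}
J=wg^{d-1},\qquad(\D\bt)^{-1}=g^{-1}\big(\bI\mp w^{-1}\by\,\D g^\top\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Fix $f_{\bY}\in\mathcal N$ and $\by$ as in the statement. Then $V(\by)\le\log n$, so $\jb{\by}\lesssim\log n$. This proves the second inequality. For the first, suppose that $w$ is a fixed positive weight with
\begin{equation}
\label{eq:w}
|\D^\alpha w|\lesssim w_0\ \text{ on }\R^d\quad(|\alpha|\le s),\qquad w\gtrsim w_0\ \text{ on }B(\by,2).
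\end{equation}
This includes $w=w_0$. By (A1), $w_0(\tau\bz)\lesssim e^{-c(\tau-1)|\bz|}w_0(\bz)$ for $\tau\ge1$. Every $\bz\in B(\by,1)$ has $|\bz|\ge1$, so for $|\alpha|\le s$,
\[
|\D^\alpha g(\bz)|\lesssim\int_1^\infty\tau^sw_0(\tau\bz)\,d\tau\lesssim\frac{w_0(\bz)}{|\bz|},\qquad
g(\bz)\ge\int_1^{1+1/|\bz|}w(\tau\bz)\,d\tau\gtrsim\frac{w_0(\bz)}{|\bz|}.
\]
On $B(\by,1)$, therefore, $\log g$ and $\log w$ have bounded derivatives of orders $1,\dots,s$. Also $w^{-1}\bz\,\D g^\top$ is bounded together with its derivatives up to order $s-1$. By \eqref{eq:radial}, (A3) holds with $L_1\le C$ and
\[
\eta\asymp n^{-\gamma}/g(\by)\asymp[\jb{\by}/\{nf_0(\by)\}]^\gamma .
\]
This is at most $1/2$ when the constant in the statement is large. Moreover $J(\by)\asymp\jb{\by}g(\by)^d$, so
\[
\frac{J(\by)}{n|\bH|^{1/2}f_{\bY}(\by)}\asymp\frac{\jb{\by}}{nf_0(\by)}\,\eta^{-d}\asymp\eta^{2s}.
\]
Now \eqref{eq:mse} proves the claim for any such $w$.

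It remains to treat $\hat w$. Let $\mu_{\bk}=\mathbb EN_{\bk}\asymp nf_0(\bk)$ and $m_{\bk}=\max\{e^2\mu_{\bk},(4d+4)\log n\}$. Chernoff's bound gives
\[
P(N_{\bk}\ge m_{\bk})\le(e\mu_{\bk}/m_{\bk})^{m_{\bk}}\le e^2\mu_{\bk}e^{-m_{\bk}}\le e^2\mu_{\bk}n^{-4d-4}.
\]
Since $\sum\mu_{\bk}=n$, outside an event of probability $e^2n^{-4d-3}$ every count retained in $\hat w$ is at most $e^2\mu_{\bk}$. This gives the first part of \eqref{eq:w}. The term $e^{-|\by|^2}$ is harmless because $w_0(\by)\gtrsim e^{-C|\by|}$.

Boundedly many cubes meet $B(\by,2)$. When the constant in the statement is large, they all satisfy $\mu_{\bk}\ge8(4d+4)\log n$. They also satisfy $|\bk|\le n$, since the range of $\by$ is empty unless $n$ is large. The bound $P(N_{\bk}\le\mu_{\bk}/2)\le e^{-\mu_{\bk}/8}$ then gives the second part of \eqref{eq:w}. Thus \eqref{eq:w} holds for $\hat w$ outside an event of probability $Cn^{-4d-3}$, and we apply the preceding argument conditionally on the pilot sample.

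For every pilot sample we have $\hat w\lesssim n$ and $g(\by)\lesssim n^2$, so $J(\by)\lesssim n^{2d-1}$. As $|\bH|^{-1/2}\le n$ and $1/f_{\bY}(\by)\lesssim n$, the relative error is at most $Cn^{2d+1}$. The exceptional event therefore contributes at most $C/n$ to the risk, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Put $\lambda=\log n$. We may assume that $1\le\kappa\le\lambda$. On $G=\mathcal T\cap\{V\le\lambda/2\}$ apply Lemma~\ref{lem:window} with $\rho=\{\kappa/(nf_0)\}^{2s\gamma}$. The window radius is
\[
\ell(\by)=C_0(\kappa e^{V(\by)}/n)^\gamma\le n^{-\gamma/3}.
\]
Writing $m(\by)=\vol W(\by)$, we obtain on $G$
\begin{equation}
\label{eq:m}
\ell(\by)^d/\kappa\lesssim m(\by)\lesssim\ell(\by)^d,\qquad J(\by)\gtrsim1/m(\by).
\end{equation}
Fix a closed spherical cap $\Theta$ of positive area inside the open positive orthant, and let $\mathcal C$ be the cone over it. For large $n$, the points of $\mathcal C$ with $\lambda/12\le V\le\lambda/3$ have norm $\asymp\lambda$, and their unit neighbourhoods lie in $G$. Let $\ell_*$ be the value of $\ell$ on $\{V=\lambda/4\}$.

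\emph{Step 1: a whole level surface has a small image.} Consider a path in $G$ which starts at $\by$ and has length at most $\ell(\by)$. Suppose that the images of its endpoints are at least $3j$ apart, for an integer $j\ge0$. Then it contains points whose images are at distances $0,3,\dots,3j$ from $\bt(\by)$. Their windows are disjoint and lie in $B\{\by,3\ell(\by)\}$, so $j\lesssim\kappa$ by \eqref{eq:m}. On subdividing, the endpoints of any rectifiable path $\Gamma$ in $G$ have images at distance at most $C\kappa(1+\int_\Gamma\ell^{-1})$.

Join any two points of $\mathcal C\cap\{V=\lambda/4\}$ as follows. Move out along the first ray to $\{V=\lambda/3\}$, travel within that level set above a geodesic of $\Theta$, and return along the second ray. Since $\partial_rV\asymp1$, the radial parts contribute $O(1/\ell_*)$ to the integral. By the implicit function theorem the middle part has length $O(\lambda)$, and on it $\ell=\ell_*n^{\gamma/12}$. Consequently there is a point $\ba_0$ such that
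\[
\bt(\mathcal C\cap\{V=\lambda/4\})\subset B(\ba_0,r_*),\qquad r_*=C\kappa/\ell_* .
\]

\emph{Step 2: most rays cross an annulus.} On $\mathcal C\cap\{\lambda/10\le V\le\lambda/5\}$, \eqref{eq:m} gives $J\gtrsim\ell_*^{-d}n^{d\gamma/20}$. Consider the directions for which the whole segment in this set is mapped into $B(\ba_0,2r_*)$. Comparing volumes and using injectivity, these directions have area $O(\kappa^dn^{-d\gamma/20})=o(1)$. On every other ray of $\mathcal C$, the function $|\bt-\ba_0|$ takes all values in $[r_*,2r_*]$ between the levels $\lambda/10$ and $\lambda/4$.

Define $\Psi(\by)=(\by/|\by|,\ |\bt(\by)-\ba_0|)$ and, for integers $1\le j\le\lambda/6$, the compact sets
\[
S_j=\{\by\in\mathcal C:\lambda/4-j\le V(\by)\le\lambda/4-j+1,\ |\bt(\by)-\ba_0|\le2r_*\}.
\]
The union of the sets $\Psi(S_j)$ has product measure at least $cr_*$. Since $\sum j^{-2}<\infty$, we can fix $j$ such that
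\begin{equation}
\label{eq:pigeon}
\text{the measure of }\Psi(S_j)\text{ is at least }cr_*/j^2 .
\end{equation}
Let $S$ be the closed unit neighbourhood of $S_j$, and let $\bar\ell=\max_S\ell$. Then $\vol S\lesssim\lambda^{d-1}$ by \eqref{eq:geom}, and $\ell\asymp\bar\ell\asymp\ell_*e^{-\gamma j}$ on $S$. Equip $S$ with the metric
\[
\delta(\by,\bz)=\max\{|\by-\bz|/\bar\ell,\ |\bt(\by)-\bt(\bz)|\}.
\]
Points at $\delta$-distance greater than $2$ have disjoint windows. The part of $S_j$ in a $\delta$-ball of radius $r$ has a $\Psi$-image of measure at most $Cr^d(\bar\ell/\lambda)^{d-1}$.

\emph{Step 3: windows whose images have volume bounded below.} Start a walk at any point of $S_j$. From the current point $\by$, move to some $\bz\in W(\by)$ with $m(\bz)>2m(\by)$ if one exists, and otherwise stop. Each move has $\delta$-length at most one. By \eqref{eq:m} the walk stops after $O(\log2\kappa)$ moves, having travelled a Euclidean distance $o(1)$. All the points and windows visited thus lie in $S$. At a stopping point $\by$, \eqref{eq:m} gives
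\begin{equation}
\label{eq:stop}
\vol\bt\{W(\by)\}=\int_{W(\by)}J\gtrsim\int_{W(\by)}\frac{d\bz}{2m(\by)}=\frac12 .
\end{equation}

Most walks are short, in the following sense. If a walk makes at least $i$ moves, then the point reached after the $i$th move has $m\gtrsim2^i\bar\ell^d/\kappa$. A maximal family of such points at mutual $\delta$-distances greater than $2$ has disjoint windows in $S$, so it has at most $C2^{-i}\kappa\lambda^{d-1}\bar\ell^{-d}$ members. The starting points of all these walks lie within $\delta$-distance $i+2$ of the family. Their $\Psi$-image therefore has outer measure at most
\[
C(i+2)^d2^{-i}\kappa/\bar\ell\lesssim(i+2)^d2^{-i}e^{\gamma j}r_* .
\]
Take $i=Mj$, with the integer constant $M$ so large that this is at most half the bound in \eqref{eq:pigeon}, whatever the value of $j\ge1$.

\emph{Step 4: counting.} Among the stopping points of walks with fewer than $i$ moves, take a maximal family at mutual $\delta$-distances greater than $2$. Let $N$ be its size. The $\delta$-balls of radius $i+2$ about its members cover the remaining starting points, so
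\[
N(i+2)^d(\bar\ell/\lambda)^{d-1}\gtrsim r_*/j^2 .
\]
The $N$ windows have disjoint images inside $B(\ba_0,2r_*+i+1)$. For large $n$ we have $i+1\le r_*$, so \eqref{eq:stop} gives $N\lesssim r_*^d$. Combining these bounds,
\[
(\kappa/\ell_*)^{d-1}\gtrsim j^{-d-2}e^{\gamma(d-1)j}(\lambda/\ell_*)^{d-1}.
\]
As $d\ge2$, the factor involving $j$ is bounded below. Hence $\kappa\gtrsim\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(i) Put $\rho=\cR^*(v)$. We may assume that $\rho\le c_1$. Lemma~\ref{lem:window} at a point with $V=v$ gives $e^{-v}\rho^{d/(2s)}\gtrsim1/(n\rho)$, and so $\rho\gtrsim\rho_0$. This settles the case $v\le v_0+L'$, where $L'=L\sqrt d$ is a Lipschitz constant of $V$.

Otherwise let $D=\{V<v-L'\}$, which contains $\{V<v_0\}$. On the latter set Lemma~\ref{lem:window} gives $J\gtrsim\rho_0^{-d/(2s)}$. Hence $\vol\bt(D)\gtrsim v_0^d\rho_0^{-d/(2s)}$ by \eqref{eq:geom}. With $\ell=C_0\rho^{1/(2s)}$, define
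\[
D_j=\{\by:\operatorname{dist}(\by,D)<(3j-1)\ell\},\qquad1\le j\le\lfloor1/(3\ell)\rfloor .
\]
By Lemma~\ref{lem:iso}, each $\partial D_j$ contains at least $cv_0^{d-1}\rho_0^{-(d-1)/(2s)}$ points whose images are more than $2$ apart. These points lie in $\{V\le v\}$, so each of their windows has probability at least $1/(8n\rho)$.

Windows belonging to the same $j$ are disjoint because their images are. Windows belonging to different $j$ are disjoint because they lie in the sets $\{(3j-2)\ell\le\operatorname{dist}(\cdot,D)\le3j\ell\}$. All of them lie outside $D$. Adding their probabilities,
\[
p(v)\gtrsim p(v-L')\gtrsim\frac{v_0^{d-1}\rho_0^{-(d-1)/(2s)}}{n\rho^{1+1/(2s)}}\asymp p(v_0)\Big(\frac{\rho_0}{\rho}\Big)^{1+1/(2s)},
\]
where the last step uses $\rho_0^{-(2s+d)/(2s)}=ne^{-v_0}$ and \eqref{eq:geom}. Thus $\rho\gtrsim\rho(v)$.

(ii) Here $I=(0,1)$ and $w=(1+e^\Lambda)^{-1/(2s+1)}$. The derivatives of $\Lambda$ and of $\log w$ of orders $1,\dots,s$ are bounded uniformly in $v_0$. Also $0\le\partial_r\log\jb{r\theta/v_0}\le1/(2v_0)$. Enlarging $v_1$ if necessary, we have $\Lambda(r\theta)<0$ for $r\le2L^2$ and $\partial_r\Lambda(r\theta)\asymp1$ for $r\ge2L^2$. So $\Lambda$ has one zero $r_\theta\asymp v_0$ on each ray, and $|\Lambda(r\theta)|\ge c|r-r_\theta|-C$.

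It follows that $w(r\theta)\asymp1$ for $r\le r_\theta$, that $w(r\theta)\lesssim e^{-c(r-r_\theta)}$ for $r\ge r_\theta$, and that $|\D^\alpha w(r\theta)|\lesssim e^{-c|r-r_\theta|}$ for $1\le|\alpha|\le s$. Integrating along rays gives $g\asymp1/\jb{\by/v_0}$ and $w\lesssim g$. For $1\le|\alpha|\le s$ it also gives
\[
|\D^\alpha g(\by)|\le\int_0^1\tau|\D^\alpha w(\tau\by)|\,d\tau\lesssim\min\{1,\,|\by|^{-1},\,v_0|\by|^{-2}\}\lesssim g(\by)/\jb{\by}.
\]
By \eqref{eq:radial}, $\log J$ has bounded derivatives of orders $1,\dots,s$. Moreover the matrix $w(\D\bt)^{-1}=(w/g)\bI-\by\,\D g^\top/g$ is bounded together with its derivatives up to order $s-1$.

Put $h=\rho_0^{1/(2s)}$, so that $nh^{2s+d}=e^{v_0}$. Then (A3) holds with $\eta=Ch/w(\by)$, and
\[
\frac{J}{nh^df_{\bY}}\asymp h^{2s}we^\Lambda\le(h/w)^{2s}.
\]
By \eqref{eq:mse}, $\cR(\by)\lesssim\rho_0(1+e^{\Lambda(\by)})^{2s/(2s+1)}$ whenever the right side is sufficiently small. If $V(\by)\le v_0$, then $\Lambda(\by)\le0$. If $v_0\le V(\by)\le v$, then $|\by|\asymp V(\by)$, and \eqref{eq:geom} gives $e^{\Lambda(\by)}\asymp p(v_0)/p\{V(\by)\}\le p(v_0)/p(v)$. This proves (ii).

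(iii) After $\bH$ is absorbed, $\bt(Q)$ is a parallelepiped. By Lemma~\ref{lem:window} its volume satisfies $A\gtrsim n^{d\gamma}$. The areas of its facets are the column norms of the cofactor matrix of its edges, whose determinant has absolute value $A^{d-1}$. By Hadamard's inequality one facet has area at least $A^{(d-1)/d}$. Suppose that this facet is the image of a face on which $y_j$ is constant, and translate $Q$ in the $j$th direction.

Since the transformation is marginal, every section of $Q'$ with $y_j$ constant is mapped onto a translate of this facet. By the covering argument of Lemma~\ref{lem:iso}, the section contains at least $cn^{(d-1)\gamma}$ points whose images are more than $2$ apart. For $d=1$ it is a single point.

We may assume that $\rho=\sup_{Q'}\cR\le c_1$. Take $\lfloor1/(3\ell)\rfloor$ sections spaced $3\ell$ apart, where $\ell=C_0\rho^{1/(2s)}$. As in (i), all the resulting windows are disjoint. They lie in the unit neighbourhood of $Q'$, which has probability $\asymp P_0(Q')$. Hence
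\[
P_0(Q')\gtrsim\frac{n^{(d-1)\gamma}}{n\rho^{1+1/(2s)}}=n^{-(2s+1)\gamma}\rho^{-(2s+1)/(2s)},
\]
which is the claim.
\end{proof}

\end{document}
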